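# Limits of One-way Privacy-preserving Transfer for Linear and Stacked Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In privacy-preserving stacking with hypothesis transfer [Yao et al., 2019], a source organization publishes one differentially private message, and a target organization combines it with its own $m$ samples. We ask how much any such message can help. We measure excess classification error, assume no margin, let both organizations sample from the same arbitrary distribution, and protect only the source.

For linear classifiers on $\mathbb R^d$ and $m>d$, the target alone attains the rate $\sqrt{d/m}$. We prove that every $(\epsilon,\delta)$-private protocol has worst-case excess error $\Omega((d/m)^{3/4})$. This holds for every budget $\epsilon$ and every number $n$ of source samples, provided $\delta\le 1/(10n)$. We also construct a purely private protocol with excess error $O(\sqrt d\,(d\log m/m)^{3/4})$. It is not computationally efficient, and it needs $n$ exponential in $d$. Hence, in fixed dimension and with enough source data, excess error $\alpha$ takes $\alpha^{-4/3}$ target samples, up to a logarithmic factor. The best previous bounds were $\Omega(\alpha^{-1})$ and $O(\alpha^{-2})$.

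Both results extend to stacks over $K$ feature groups. If the groups have bounded size and parity is an allowed high-level model, the two bounds match in both $K$ and $m$, up to a logarithmic factor.

## 1 Introduction

Organizations that hold sensitive records often cannot pool them. A common remedy is for the data-rich organization to publish a differentially private summary, which smaller organizations then use in their own training. Yao et al. [2019] follow this design for diabetes prediction. A main hospital trains private linear models on groups of features, and each of sixteen branches builds a stacked classifier that is regularized towards these models. Information moves in one direction only, so one release serves all branches.

Their guarantee for this transfer concerns privacy, and its benefit is shown by experiments. It remains open how large the benefit can be. One could replace the released models by any other private message, use any learner at the target, and give the source as much data as it wants. This paper studies what all these changes together can achieve.

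If the loss is logistic and the reference model has bounded norm, a large enough source simply learns the model by itself [Chaudhuri et al., 2011]. We therefore consider classification error with no margin assumption. In this setting no amount of data lets the source publish a good classifier, not even a threshold on one real feature [Alon et al., 2019b]. So the target's samples are indispensable, and the question is how many it needs.

For linear classifiers in fixed dimension, the answer is about $\alpha^{-4/3}$ for excess error $\alpha$ (Table 1). Thus a private message saves a polynomial factor, although the class is not privately learnable. It also loses a polynomial factor against protocols in which the source may see the target's data first.

| Setting | Necessary | Sufficient |
|---|---|---|
| Target alone | $\Omega(d/\alpha^2)$ | $O(d/\alpha^2)$ |
| Source sees the target's data [Alon et al., 2019a] | $\Omega(1/\alpha)$ | $\tilde O(d/\alpha)$ |
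| One-way transfer, implied by the rows above | $\Omega(1/\alpha)$ | $O(d/\alpha^2)$ |
| **One-way transfer, this paper** | $\Omega(d/\alpha^{4/3})$ | $\tilde O(d^{5/3}/\alpha^{4/3})$ |

*Table 1: Target samples for excess error $\alpha$ with linear classifiers on $\mathbb R^d$, when the source may have any finite number of samples.*

The exponent has a simple informal explanation for thresholds. The source cannot reveal where the best threshold is, but it can reveal its quantile. The target locates this quantile within a window of mass about $m^{-1/2}$. Minimizing the empirical error inside the window then costs $\sqrt{m^{-1/2}/m}=m^{-3/4}$. The same calculation underlies the Bahadur–Kiefer remainder for sample quantiles [Bahadur, 1966; Kiefer, 1967].

Our lower bound shows that no other message does better. Our upper bound finds a substitute for quantiles in higher dimensions. The source sends a table of disagreement rates among many classifiers, without their weights. We prove that this table identifies the classifiers under every distribution, and that errors in the table are amplified only linearly in the dimension.

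**Notation.** Labels lie in $\{\pm1\}$, and $\operatorname{sgn}(0)=+1$. A linear classifier is a map $\mathbf x\mapsto\operatorname{sgn}(w_0+\mathbf w^\top\mathbf x)$. For a distribution $Q$, let $\operatorname{err}_Q(f)=Q(f(\mathbf x)\ne y)$ and $\rho_Q(f,g)=Q(f(\mathbf x)\neq g(\mathbf x))$. A data set is identified with its empirical distribution. We write $[k]=\{1,\dots,k\}$. The letter $C$ denotes a sufficiently large absolute constant, and $\tilde O$ hides logarithmic factors.

## 2 Related Works

### 2.1 Differential Privacy

**Definition 1** ([Dwork and Roth, 2014]). A randomized algorithm $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(S)\in E]\le e^\epsilon\Pr[M(S')\in E]+\delta$ for all events $E$ and all data sets $S,S'$ that differ in one record. When $\delta=0$, it is called $\epsilon$-differentially private, or purely private.

Our protocol uses the exponential mechanism.

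**Proposition 1** ([McSherry and Talwar, 2007]). *Let $\mathcal Z$ be finite, and suppose each score $s_S(z)$ changes by at most $\Delta$ when one record of $S$ changes. Drawing $z$ with probability proportional to $\exp(-\epsilon s_S(z)/(2\Delta))$ is $\epsilon$-differentially private. Moreover,*
$$\Pr\big[s_S(z)>\min\nolimits_{z'} s_S(z')+t\big]\le|\mathcal Z|\,e^{-\epsilon t/(2\Delta)}.$$

### 2.2 Privacy-preserving Stacking and Transfer

Yao et al. [2019] split the features into $K$ groups, fit a private logistic regression on each group, and combine the predictions with a high-level model. Their Theorem 5 bounds the logistic risk of each low-level model in terms of the norm of a reference model. Their transfer algorithm, PST-H, is a private form of hypothesis transfer [Kuzborskij and Orabona, 2013], as is the method of Wang et al. [2018].

Later work gives rates for private transfer in parametric problems [Li et al., 2024], smooth nonparametric classification [Auddy et al., 2024] and high-dimensional asymptotic models [Kovačević et al., 2026]. These works impose statistical models on the data. Our setting is distribution-free, and the source cannot release a good classifier by itself.

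### 2.3 Learning with Public Data

A semi-private learner [Beimel et al., 2013] receives a private sample and a public sample, and protects only the former. The following is the closest earlier result.

**Proposition 2** ([Alon et al., 2019a]). *A class of VC dimension $v$ can be learned semi-privately to excess error $\alpha$, with constant confidence, from $O(v\log(1/\alpha)/\alpha)$ public samples. If its Littlestone dimension is infinite, then $\Omega(1/\alpha)$ public samples are necessary for $\epsilon=0.1$ and negligible $\delta$.*

Their algorithm builds a cover from the public data before it reads the private data, so it is not one-way. Their lower bound does apply to one-way protocols, and to our knowledge it was the best available. Beimel et al. [2020] show that the order of communication matters in a different model, which mixes central and local privacy.

Our lower bound borrows the Ramsey argument of Alon et al. [2019b]. We apply it jointly to the data of both parties, and combine it with Assouad's method on a new family of distributions. Our upper bound is related in spirit to the theorem of Chow [1961], which identifies a halfspace by its correlations, and to the Scheffé tests used in density estimation [Devroye and Lugosi, 2001].

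## 3 One-way Privacy-preserving Transfer

The $d=Kk$ features are split into $K$ groups $\mathbf x_{(1)},\dots,\mathbf x_{(K)}\in\mathbb R^k$. Let $\mathcal F$ be a nonempty set of high-level models $F:\{\pm1\}^K\to\{\pm1\}$. A *stack* is a classifier
$$f(\mathbf x)=F\big(h_1(\mathbf x_{(1)}),\dots,h_K(\mathbf x_{(K)})\big),$$
where $F\in\mathcal F$ and each $h_b$ is a linear classifier. Note that our low-level models pass on labels, while those of Yao et al. pass on probabilities. If $K=1$ and $\mathcal F$ contains only the identity, the stacks are the linear classifiers on $\mathbb R^d$. Let $\operatorname{opt}_Q$ be the infimum of $\operatorname{err}_Q$ over all stacks.

**Definition 2.** An $(\epsilon,\delta)$-private *one-way protocol* is a pair $(M,A)$ of randomized algorithms. The source algorithm $M$ is $(\epsilon,\delta)$-differentially private, and maps a data set $S$ of size $n$ to a message. The target algorithm $A$ maps the message and a data set $T$ of size $m$ to a classifier. For independent $S\sim P^n$ and $T\sim P^m$, the excess error is
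$$\mathcal E(P)=\mathbb E\big[\operatorname{err}_P(A(M(S),T))\big]-\operatorname{opt}_P .$$

The message may be arbitrarily long and may contain public randomness. The output need not be a stack.

**Remark 1.** The target's classifier is not required to protect $T$. This only strengthens our lower bound. For the upper bound, some relaxation of this kind is unavoidable. A protocol that is purely private for both parties would privately learn thresholds on $\mathbb R$, which is impossible [Feldman and Xiao, 2015].

### 3.1 A Lower Bound for All Protocols

**Theorem 3.** *Suppose $\mathcal F$ contains the parity $F(\mathbf u)=u_1\cdots u_K$. Let $m\ge d$, $n\ge1$, $\epsilon<\infty$ and $\delta\le1/(10nK)$. For every $(\epsilon,\delta)$-private one-way protocol, there is a finitely supported $P$ with*
$$\mathcal E(P)\ \ge\ \frac1{100}\min\left\{\sqrt{\frac dm},\ K\Big(\frac km\Big)^{3/4}\right\}.$$

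For $K=1$, parity is the identity. This case gives bounds for more familiar classes.

**Corollary 4.** *Let $\epsilon<\infty$ and $\delta\le1/(10n)$. Every $(\epsilon,\delta)$-private one-way protocol has worst-case excess error at least*

1. *$\frac1{100}(d/m)^{3/4}$ for linear classifiers on $\mathbb R^d$, if $m\ge d$;*
2. *$\frac1{100}(d/m)^{3/4}$ for stacks, if $m\ge d$ and $\mathcal F$ contains OR (for instance, if $\mathcal F$ consists of all linear classifiers);*
3. *$\frac1{100}m^{-3/4}$ relative to any class of infinite Littlestone dimension, if $m\ge1$.*

Classes of finite Littlestone dimension can be learned by an approximately private source alone [Bun et al., 2020]. So part 3 gives a dichotomy under approximate privacy: a class needs either no target samples or $\Omega(\alpha^{-4/3})$ of them.

**Remark 2.** The hard distributions in Theorem 3 satisfy $\|\mathbf x_{(b)}\|\le1/K$. They live on a very fine grid, whose size comes from Ramsey's theorem and grows with $n$. The theorem therefore says nothing about a fixed finite domain or a fixed margin, where a large source can learn alone.

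### 3.2 Transfer by Disagreement Tables

We sort the linear classifiers on $\mathbb R^k$ by their last nonzero weight and its sign. For $\sigma\in\{\pm1\}$, let $\mathcal H_{0,\sigma}$ contain only the constant classifier $\sigma$. For $j\in[k]$, let
$$\mathcal H_{j,\sigma}=\Big\{\operatorname{sgn}\big(\sigma x_j+w_0+\textstyle\sum_{i<j}w_ix_i\big):\ w_0,\dots,w_{j-1}\in\mathbb R\Big\}.$$
These $2k+2$ *families* cover all linear classifiers. We call $j$ the *level* of $\mathcal H_{j,\sigma}$.

Let $N_0=\lceil e(k+2)(2em)^{k+1}\rceil$ and $N=(2k+2)N_0$. Reserve $N_0$ of the positions $1,\dots,N$ for each family, once and for all. A *frame* is a list $(g_1,\dots,g_N)$ in which each $g_i$ belongs to the family of position $i$. A frame is *$\beta$-dense* under $Q$ if every member of every family is within $\rho_Q$-distance $\beta$ of an entry at a position of that family.

A message is a tuple
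$$z=(F,\ i_1,\dots,i_K,\ D_1,\dots,D_K),$$
where $F\in\mathcal F$, $i_b\in[N]$, and $D_b$ is an $N\times N$ table with entries in $\{0,\frac1m,\dots,1\}$. Let $\mathcal Z$ be the finite set of all messages.

The *misfit* $s_Q(z)$ is the infimum of all $\beta\geq0$ for which there are frames $g^1,\dots,g^K$, with $g^b$ acting on $\mathbf x_{(b)}$, such that

- (a) each $g^b$ is $\beta$-dense under $Q$;
- (b) $|\rho_Q(g^b_i,g^b_l)-D_b(i,l)|\le\beta$ for all $b,i,l$;
- (c) $\operatorname{err}_Q\big(F(g^1_{i_1},\dots,g^K_{i_K})\big)\le\operatorname{opt}_Q+\beta$.

The frames themselves are never sent. The target searches for frames of its own that reproduce the tables.

> **Algorithm 1** Transfer by disagreement tables.
>
> **Require:** budget $\epsilon>0$, source data $S$, target data $T$.
>
> **(source)**
>
> 1. Draw $z\in\mathcal Z$ with probability proportional to $\exp(-\epsilon n\,s_S(z)/4)$, and publish it.
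>
> **(target)**
>
> 2. Set $\Lambda=\log\big(8mK(2m+1)^{2k+2}\big)$ and $\eta=2\sqrt{\Lambda/m}+4\Lambda/m$.
> 3. For each $b\in[K]$, find a frame $\hat g^b$ that minimizes $\max_{i,l}|\rho_T(\hat g^b_i,\hat g^b_l)-D_b(i,l)|$.
> 4. Consider the stacks $F(h_1,\dots,h_K)$ with the published $F$ and with $\rho_T(h_b,\hat g^b_{i_b})\le7k\eta$ for all $b$. Return one, $\hat f$, that minimizes $\operatorname{err}_T$.

Step 4 is a form of hypothesis transfer, since each low-level model is kept close to a reference model. The difference from PST-H is that the target reconstructs the reference models from its own data.

**1). Privacy Guarantee.**

**Theorem 5.** *Step 1 of Algorithm 1 is $\epsilon$-differentially private.*

**2). Learning Performance Guarantee.**

**Theorem 6.** *Let $\mathcal F$ be arbitrary, let $m>d$, and suppose*
$$n\ \ge\ \frac{Cm^2\log|\mathcal F|+(Cm)^{2k+5}}{\min\{1,\epsilon\}}.\tag{1}$$
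*Then, for every $P$, Algorithm 1 satisfies*
$$\mathcal E(P)\ \le\ C\min\left\{\sqrt{\frac{d\log m}m},\ \sqrt k\cdot K\Big(\frac{k\log m}m\Big)^{3/4}\right\}.\tag{2}$$

**Remark 3.** The guarantee covers the whole stack, and the size of $\mathcal F$ affects only the source. Feature partitioning also reduces the source's cost, because the exponent in (1) depends on $k$ and not on $d$. For linear high-level models, $\log|\mathcal F|=O(K^2)$. With groups of bounded size, (1) is then polynomial in $m$ and $1/\epsilon$.

### 3.3 Application to Cross-organizational Learning

The two bounds combine as follows.

**Corollary 7.** *Fix $\epsilon>0$, and consider $\epsilon$-differentially private one-way protocols with any finite $n$.*

1. *For linear classifiers on $\mathbb R^d$ and $0<\alpha<1/100$, the least $m$ that allows worst-case excess error at most $\alpha$ satisfies*
$$\frac{d}{(100\alpha)^{4/3}}\ \le\ m\ \le\ \frac{C\,d^{5/3}\log(d/\alpha)}{\alpha^{4/3}}.$$
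2. *Suppose $k$ is fixed, $m>d$, and $\mathcal F$ contains parity. Then the best worst-case excess error is $\min\{\sqrt{K/m},\,Km^{-3/4}\}$, up to a factor $O_k(\log^{3/4}m)$.*

In part 1, the upper bound improves on learning alone once $\alpha$ is below $1/d$ by a polylogarithmic factor.

Since the message contains no weights, it does not depend on the units in which features are measured. One release can therefore serve branches whose instruments are calibrated differently.

**Corollary 8.** *Under the assumptions of Theorem 6, let the source sample from $P$. Let $\bar P$ be obtained from $P$ by applying an unknown increasing affine map to each feature. Any target that samples from a distribution $P'$ within total variation distance $1/m$ of $\bar P$ attains the bound (2) under $P'$. The same message works for all such targets.*

## 4 Conclusion

We determined the exponent of one-way private transfer for linear classifiers in fixed dimension. With enough source data and no privacy constraint on the target, the optimal excess error is $m^{-3/4}$, up to a logarithmic factor.

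Several questions remain open. Our bounds differ by a factor $\sqrt k$, apart from logarithms. For linear high-level models, the dependence on $K$ is not settled either. We do not know whether the rate can be reached efficiently, or with a source sample of size polynomial in $k$. Finally, we do not know whether the exponent $3/4$ is attainable for every class of finite VC dimension.

## A Proof

### A.1 Theorem 3

**Notation.** Let $U$ be a large integer. A *record* consists of *entries* $t_1,\dots,t_K\in[U]$, axes $j_1,\dots,j_K\in[k]$, and a label. It stands for the example with
$$\mathbf x_{(b)}=\frac{t_b}{KU}\,\mathbf e_{j_b},\qquad b\in[K].$$
A test record $x$ is the same without a label. For a list of records whose entries are all distinct, its *type* consists of its axes, its labels, and the relative order of all its entries. Types are defined in the same way for real entries. For a fixed protocol, let
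$$p(S,T,x)=\Pr[A(M(S),T)(x)=+1].$$

We need two lemmas. The first says that a private message cannot support comparisons with a private number. It plays the role of the binary search lemma of Alon et al. [2019b]. We prove it by a standard energy increment argument, which loses only an additive $\delta$.

**Lemma 9.** *Let $L=2^r$ with $r\ge1$. Let $\mu_1,\dots,\mu_L$ be probability measures with $\mu_i(E)\le e^\epsilon\mu_1(E)+\delta$ for all $i$ and $E$. Let $\psi_1,\dots,\psi_{L-1}$ be $[0,1]$-valued functions such that $\int\psi_l\,d\mu_i\ge p_1$ for $i>l$, and $\int\psi_l\,d\mu_i\le p_0$ for $i\le l$. Then $p_1-p_0\le\delta+2e^\epsilon/\sqrt r$.*

*Proof.* Let $\nu_i$ be the minimum of the measures $\mu_i$ and $e^\epsilon\mu_1$. The measure $\mu_i-\nu_i$ has mass $\sup_E(\mu_i(E)-e^\epsilon\mu_1(E))\le\delta$. The density $\phi_i=d\nu_i/d\mu_1$ takes values in $[0,e^\epsilon]$. Thus, in $L^2(\mu_1)$, we have $\|\phi_i\|\le e^\epsilon$, $\|\psi_l\|\le1$, and
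$$\int\psi_l\,d\mu_i-\delta\ \le\ \langle\phi_i,\psi_l\rangle\ \le\ \int\psi_l\,d\mu_i .$$

Put $\kappa=p_1-p_0-\delta$, and assume $\kappa>0$. For a dyadic interval $I\subseteq[L]$, let $\phi_I$ be the average of $\phi_i$ over $I$. Suppose $I$ has left half $I_0$ and right half $I_1$. Taking $l=\max I_0$ gives
$$\|\phi_{I_1}-\phi_{I_0}\|\ge\langle\phi_{I_1}-\phi_{I_0},\psi_l\rangle\ge\kappa.$$
By the parallelogram law,
$$\tfrac12\big(\|\phi_{I_0}\|^2+\|\phi_{I_1}\|^2\big)\ \ge\ \|\phi_I\|^2+\kappa^2/4 .$$
So the average of $\|\phi_I\|^2$ over intervals of a given length grows by at least $\kappa^2/4$ at each of the $r$ halvings. It never exceeds $e^{2\epsilon}$. Hence $\kappa\le2e^\epsilon/\sqrt r$. ∎

The second lemma says that, on a suitable set, the prediction depends almost only on the two parties' separate types. In particular, it can hardly depend on how their entries interleave.

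**Lemma 10.** *For every $R$, there are an integer $U$, a set $V\subseteq[U]$ with $|V|\ge R$, and a $[0,1]$-valued function $p^*$ such that*
$$\big|p(S,T,x)-p^*\big(\operatorname{type}(S),\operatorname{type}(T,x)\big)\big|\ \le\ nK\delta+0.01$$
*whenever the entries of $S$, $T$ and $x$ are distinct elements of $V$.*

*Proof.* Let $J=(n+m+1)K$ be the total number of entries, and let $\xi=1/(400nK)$. Choose $L=2^r$ with $2e^\epsilon/\sqrt r\le\xi$.

A $J$-element subset of $[U]$ and a type $\pi$ of the whole list $(S,T,x)$ together determine that list. Color each $J$-element subset by the vector of the values $\lfloor p/\xi\rfloor$, indexed by $\pi$. The number of colors is finite and does not depend on $U$. By Ramsey's theorem, for large $U$ there is a set $V$ of size at least $\max\{R,(L+1)J\}$ whose $J$-element subsets all have one color. So there are numbers $p(\pi)\in[0,1]$ such that $|p(S,T,x)-p(\pi)|\le\xi$ for every list of type $\pi$ with entries in $V$.

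Call the entries of $S$ source entries, and those of $T$ and $x$ target entries. Suppose that in $\pi$ some source entry lies directly above a run of consecutive target entries. Let $\pi'$ be obtained by moving it directly below this run. We claim that
$$|p(\pi)-p(\pi')|\le\delta+3\xi.\tag{3}$$

To see this, choose in $V$ elements $v_i$ and sets $Z_l$, each set of the size of the run, such that
$$v_1<Z_1<v_2<Z_2<\dots<Z_{L-1}<v_L .$$
Fix all remaining entries in $V$, below $v_1$ or above $v_L$, as $\pi$ prescribes. The set $V$ is large enough for these choices. Let $S_i$ be the source data with the moving entry at $v_i$. Let $(T_l,x_l)$ be the target data with the run at $Z_l$. Then $(S_i,T_l,x_l)$ has type $\pi$ if $i>l$, and type $\pi'$ if $i\le l$.

Let $\mu_i$ be the law of $M(S_i)$, and let $\psi_l(z)=\Pr[A(z,T_l)(x_l)=+1]$. Any two of the sets $S_i$ differ in one record. So Lemma 9 applies with $p_1=p(\pi)-\xi$ and $p_0=p(\pi')+\xi$, and gives $p(\pi)-p(\pi')\le\delta+3\xi$. Using $1-\psi_l$ gives the reverse inequality. This proves (3).

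Now start from any type $\pi$. Take the source entries in increasing order, and move each one below all target entries, without passing another source entry. This uses at most $nK$ moves of the above kind. In the final type $\pi^*$, all source entries precede all target entries. Hence $\pi^*$ is determined by $\operatorname{type}(S)$ and $\operatorname{type}(T,x)$. Set $p^*=p(\pi^*)$. The total error is at most $\xi+nK(\delta+3\xi)\le nK\delta+0.01$. ∎

*Proof of Theorem 3.* Set
$$a=\min\Big\{\frac1{4K},\ \frac15\sqrt{\frac km}\Big\},\qquad\gamma=\sqrt{\frac k{25am}} .$$
Then $\gamma^2=\max\{4d/(25m),\frac15\sqrt{k/m}\}$. As $m\ge d$, we get $a\le\gamma^2\le1/5$.

**Step 1: distributions with the same law of types.** For $\theta\in\{\pm1\}^{K\times k}$, let $\tau_{b,j}=(1+a\theta_{b,j})/2$. We define a distribution $Q_\theta$ on records with real entries. Independently for each $b$, draw $j_b$ uniformly from $[k]$. With $\tau=\tau_{b,j_b}$, draw $u_b$ with density $1/(2\tau)$ on $(0,\tau)$ and density $1/(2(1-\tau))$ on $(\tau,1)$. The $b$th entry is
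$$t_b=(b-1)k+j_b-1+u_b\in(0,d).$$
The label equals
$$f_\theta(x)=\prod\nolimits_{b}\operatorname{sgn}(u_b-\tau_{b,j_b})$$
with probability $(1+\gamma)/2$.

Each pair $(b,j)$ owns one unit interval, and its threshold is the median there. Consider the increasing piecewise linear bijection of $(0,d)$ that fixes the integers and sends each threshold to the midpoint of its unit interval. It preserves types. It maps $Q_\theta$ to the distribution with uniform $u_b$ and all thresholds at $1/2$. Therefore, for $S\sim Q_\theta^n$, **the law of $\operatorname{type}(S)$ does not depend on $\theta$**.

**Step 2: the target cannot distinguish neighbors.** Call $W=(\frac{1-a}2,\frac{1+a}2)$ the window. For every $\theta$ and every axis, $u_b$ has density $1/(1+a)$ on $W$.

Let $\theta$ and $\theta'$ differ only at $(b,j)$. Then $Q_\theta$ and $Q_{\theta'}$ differ only when $j_b=j$. Outside the window, the label laws agree, and the densities $1/(1+a)$ and $1/(1-a)$ of $u_b$ are exchanged. Inside the window, the densities agree and the label bias is reversed. Hence
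$$\operatorname{KL}(Q_\theta\|Q_{\theta'})=\frac{a}{k(1+a)}\Big(\log\frac{1+a}{1-a}+\gamma\log\frac{1+\gamma}{1-\gamma}\Big)\le\frac{6a\gamma^2}k=\frac6{25m}.$$
Here we used $a\le\gamma^2$, and $\log\frac{1+u}{1-u}\le3u$ for $u\in[0,\frac12]$. By Pinsker's inequality, $Q_\theta^m$ and $Q_{\theta'}^m$ are within total variation distance $\sqrt{3/25}<0.35$.

Let $E_{b,j}$ be the event that the test record has $j_b=j$, $u_b\in W$, and $u_{b'}\notin W$ for all $b'\neq b$. These $d$ events are disjoint. Under every $\theta$, each has probability
$$\omega=\frac a{k(1+a)^K}.$$

Consider the ideal rule that predicts $+1$ with probability $p^*(\operatorname{type}(S),\operatorname{type}(T,x))$, where $p^*$ is any $[0,1]$-valued function. By Step 1, averaging over $S$ turns it into a randomized rule based on $(T,x)$ that does not depend on $\theta$.

Given $E_{b,j}$, the test record has the same law under $\theta$ and $\theta'$, and $f_{\theta'}(x)=-f_\theta(x)$. Let $\chi(T)$ be the probability that the rule disagrees with $f_\theta(x)$, given $T$ and $E_{b,j}$. The corresponding probability for $\theta'$ is $1-\chi(T)$, and
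$$\mathbb E_\theta[\chi(T)]+\mathbb E_{\theta'}[1-\chi(T)]\ \ge\ 1-0.35 .$$
Averaging over uniformly random $\theta$, we obtain for every $(b,j)$
$$\Pr[\text{the ideal rule disagrees with }f_\theta(x)\mid E_{b,j}]\ \ge\ 0.325 .\tag{4}$$

**Step 3: passing to the actual protocol.** Partition $(0,d)$ into finitely many intervals, called cells. Let their endpoints include all integers and the window endpoints in every unit interval. The entries are independent and have bounded densities. So we can make the cells so short that, for every $\theta$, two entries of $(S,T,x)$ share a cell with probability at most $0.015\,\omega$.

Apply Lemma 10 with $R$ equal to the number of cells, and use the resulting $p^*$ in Step 2. Replace each entry in the $i$th cell by the $i$th smallest element of $V$. This maps $Q_\theta$ to a finitely supported distribution $P_\theta$ on examples.

Let $v_{b,j}\in V$ correspond to the first cell to the right of the threshold of $(b,j)$. On the support of $P_\theta$, the function $f_\theta$ is the product of the linear classifiers
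$$h_b(\mathbf x_{(b)})=\operatorname{sgn}\Big(\sum\nolimits_{j}\frac{KU}{v_{b,j}}\,x_{(b),j}-1\Big).\tag{5}$$
So $f_\theta$ is a stack. It is also the Bayes classifier, and every $f$ satisfies
$$\operatorname{err}_{P_\theta}(f)-\operatorname{opt}_{P_\theta}=\gamma\,\rho_{P_\theta}(f,f_\theta).$$

If no two entries share a cell, the replacement preserves types. By Lemma 10, the prediction probabilities of the protocol and of the ideal rule then differ by at most $nK\delta+0.01\le0.11$. Given $E_{b,j}$, a shared cell has probability at most $0.015$. So (4) holds for the actual protocol with $0.325-0.11-0.015=0.2$ on the right.

Summing over the $d$ disjoint events and using $a\le1/(4K)$, we get
$$\mathbb E_\theta\,\mathcal E(P_\theta)\ \ge\ 0.2\,\gamma\,d\,\omega\ \ge\ 0.2\,e^{-1/4}Ka\gamma\ =\ 0.04\,e^{-1/4}K\sqrt{\frac{ak}m}.$$
Finally,
$$K\sqrt{\frac{ak}m}=\min\Big\{\frac12\sqrt{\frac dm},\ \frac K{\sqrt5}\Big(\frac km\Big)^{3/4}\Big\},$$
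and $0.04\,e^{-1/4}/\sqrt5>0.01$. So some $P_\theta$ satisfies the theorem. ∎

### A.2 Corollary 4

*Proof.* Part 1 is Theorem 3 with $K=1$ and $k=d$, since $(d/m)^{3/4}\le\sqrt{d/m}$.

The proof of Theorem 3 bounds the excess over the Bayes error. So it applies to every class that contains $f_\theta$ on the support of $P_\theta$. In part 1, each support point has exactly one nonzero feature. For each feature group, restrict the sum in (5) to that group. The group with the nonzero feature then outputs $f_\theta$, and all other groups output $-1$. Their OR equals $f_\theta$, which proves part 2.

For part 3, we use a theorem of Shelah, in the form of [Alon et al., 2019b, Theorem 3]. If a class has infinite Littlestone dimension, then for every $U$ there are points $x_1,\dots,x_U$ and members $h_1,\dots,h_U$ such that $h_v(x_t)=+1$ exactly when $t\ge v$. Run the proof with $K=k=1$, and let the entry $t$ stand for the point $x_t$. Lemma 10 is unaffected, and $h_{v_{1,1}}$ replaces (5). ∎

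### A.3 Theorem 5

**Notation.** Let $\Delta(Q,Q')$ be the larger of $\sup|\rho_Q(h,h')-\rho_{Q'}(h,h')|$ and $\sup|\operatorname{err}_Q(f)-\operatorname{err}_{Q'}(f)|$. Here $h,h'$ range over pairs of linear classifiers on a common group, and $f$ ranges over stacks.

*Proof.* Frames that satisfy (a)–(c) with tolerance $\beta$ under $Q$ satisfy them with tolerance $\beta+2\Delta(Q,Q')$ under $Q'$. Hence, for every message $z$,
$$|s_Q(z)-s_{Q'}(z)|\le2\Delta(Q,Q').\tag{6}$$
If $S$ and $S'$ differ in one record, then $\Delta(S,S')\le1/n$. So the misfit changes by at most $2/n$, and Proposition 1 applies. ∎

### A.4 Theorem 6

We use two published facts.

**Packing** [Haussler, 1995]. Let a class have VC dimension at most $v$, and let $0<\beta\le1$. Every subset of the class with pairwise $\rho_Q$-distances above $\beta$ has at most $e(v+1)(2e/\beta)^v$ elements.

**Relative deviations** (Vapnik and Chervonenkis; see [Boucheron et al., 2005, Theorem 5.1]). Suppose a collection of sets picks out at most $\Pi$ subsets of any $2m$ points. Let $T\sim P^m$ and $\Lambda_0=\log(8\Pi/\zeta)$. With probability at least $1-\zeta$, every set $B$ in the collection satisfies
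$$|T(B)-P(B)|\le2\sqrt{P(B)\Lambda_0/m}+4\Lambda_0/m.\tag{7}$$

Linear classifiers on $\mathbb R^k$ have VC dimension $k+1$. By Sauer's lemma, they label $2m$ points in at most $(2m+1)^{k+1}$ ways. The minima in steps 3 and 4 of Algorithm 1 are attained, because their objectives take finitely many values.

The main step is to show that a dense frame is determined by its disagreement rates.

**Lemma 11.** *Let $g$ and $\hat g$ be frames, and let $g$ be $\beta$-dense under $P$. Suppose $|\rho_P(g_i,g_l)-\rho_P(\hat g_i,\hat g_l)|\le\kappa$ for all $i,l$. Then every position $i$ of level $j$ satisfies*
$$\rho_P(g_i,\hat g_i)\le j(2\beta+\kappa).$$

*Proof.* We use induction on $j$, and write $\rho=\rho_P$. A family of level $0$ has one member, so $g_i=\hat g_i$ in this case.

Let $j\ge1$. Write $g_i=\operatorname{sgn}(\varphi)$ and $\hat g_i=\operatorname{sgn}(\hat\varphi)$, where the affine functions $\varphi$ and $\hat\varphi$ have the same last term $\sigma x_j$. This term cancels in their difference. So $h=\operatorname{sgn}(\varphi-\hat\varphi)$ lies in a family of level less than $j$.

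Wherever $g_i$ and $\hat g_i$ disagree, $h$ agrees with $g_i$. Indeed, $\varphi\ge0>\hat\varphi$ gives $h=+1$, and $\varphi<0\le\hat\varphi$ gives $h=-1$. Therefore
$$\rho(g_i,\hat g_i)=\rho(\hat g_i,h)-\rho(g_i,h).$$
By density, there is a position $l$ of level less than $j$ with $\rho(h,g_l)\le\beta$. The triangle inequality gives
$$\begin{aligned}\rho(g_i,\hat g_i)&\le\rho(\hat g_i,g_l)-\rho(g_i,g_l)+2\beta\\&\le\rho(\hat g_l,g_l)+\rho(\hat g_i,\hat g_l)-\rho(g_i,g_l)+2\beta\\&\le(j-1)(2\beta+\kappa)+\kappa+2\beta .\end{aligned}$$
This completes the induction. ∎

*Proof of Theorem 6.*

**Step 1: some message fits $S$.** Let $F(h_1,\dots,h_K)$ minimize $\operatorname{err}_S$ over all stacks. For each group $b$ and each family, choose a maximal subset with pairwise $\rho_S$-distances above $1/m$. In the family of $h_b$, choose it to contain $h_b$. By the packing bound, each subset has at most $N_0$ elements.

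Padding with repetitions gives frames that are $\frac1m$-dense under $S$. Let $i_b$ be a position of $h_b$, and round the disagreement rates to multiples of $1/m$. The resulting message has misfit at most $1/m$.

**Step 2: the published message fits $P$.** Let $C_0,C_1$ denote absolute constants that do not depend on the constant $C$ in (1). We have $N\le(C_0m)^{k+1}$ and $K<m$. Hence
$$\log(m|\mathcal Z|)\le\log m+\log|\mathcal F|+K\log N+KN^2\log(m+1)\le\log|\mathcal F|+(C_1m)^{2k+4}.$$
By (1), this is at most $\epsilon n/(4m)$. Proposition 1 with $t=1/m$ shows that $s_S(z)\le2/m$ with probability at least $1-1/m$.

Next, apply (7) to $S$, with $n$ in place of $m$ and with $\zeta=1/m$. Use the disagreement sets and error sets that define $\Delta$. For this collection,
$$\Lambda_0=O\big(\log|\mathcal F|+d\log(2n+1)+\log m\big).$$
By (1) and $d<m$, we have $\Lambda_0/n\le1/(36m^2)$. So $\Delta(S,P)\le1/m$ with probability at least $1-1/m$. By (6),
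$$\Pr[s_P(z)\le4/m]\ge1-2/m.\tag{8}$$

The rest of the proof uses only the weaker property $s_P(z)<8/m$. Fix such a message $z$, and fix frames $g^1,\dots,g^K$ that satisfy (a)–(c) under $P$ with $\beta=8/m$. Let
$$f^\circ=F(g^1_{i_1},\dots,g^K_{i_K}),$$
where $F$ and the $i_b$ are those of $z$. These objects do not depend on $T$. Also, $8/m\le\eta$, because $\Lambda>2$.

**Step 3: the target recovers the frames.** By (7) and the definition of $\eta$, with probability at least $1-1/m$,
$$|\rho_T(h,h')-\rho_P(h,h')|\le\eta$$
for all pairs of linear classifiers on a common group. Assume this event.

The disagreement rates of $g^b$ on $T$ are within $2\eta$ of $D_b$. The same then holds for the minimizer $\hat g^b$. It follows that
$$|\rho_P(\hat g^b_i,\hat g^b_l)-\rho_P(g^b_i,g^b_l)|\le\eta+2\eta+\eta=4\eta$$
for all $b,i,l$. Lemma 11, with $\beta=\eta$ and $\kappa=4\eta$, gives
$$\rho_P(g^b_{i_b},\hat g^b_{i_b})\le6k\eta .$$

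This has two consequences. First, $\rho_T(g^b_{i_b},\hat g^b_{i_b})\le7k\eta$, so $f^\circ$ is feasible in step 4 of Algorithm 1. Second, every feasible $h_b$ satisfies $\rho_P(h_b,g^b_{i_b})\le7k\eta+\eta+6k\eta\le14k\eta$. Two stacks with the same $F$ can disagree only where some pair of low-level models disagrees. Hence
$$\operatorname{err}_T(\hat f)\le\operatorname{err}_T(f^\circ),\qquad\rho_P(\hat f,f^\circ)\le r:=\min\{1,14d\eta\}.\tag{9}$$

**Step 4: local error minimization.** For each stack $f$ with high-level model $F$, define
$$B_f^+=\{(\mathbf x,y):f(\mathbf x)\ne y=f^\circ(\mathbf x)\},\qquad B_f^-=\{(\mathbf x,y):f(\mathbf x)=y\ne f^\circ(\mathbf x)\}.$$
For every $Q$, we have $\operatorname{err}_Q(f)-\operatorname{err}_Q(f^\circ)=Q(B_f^+)-Q(B_f^-)$.

These sets pick out at most $2(2m+1)^{2d}$ subsets of any $2m$ points. So, with probability at least $1-1/m$, they all satisfy (7) with $\Lambda_0=O(d\log m)$. By (9), both $B^+_{\hat f}$ and $B^-_{\hat f}$ have $P$-mass at most $r$, and $T(B^+_{\hat f})\le T(B^-_{\hat f})$. Thus
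$$\operatorname{err}_P(\hat f)-\operatorname{err}_P(f^\circ)\le4\sqrt{r\Lambda_0/m}+8\Lambda_0/m .$$

By (c), $\operatorname{err}_P(f^\circ)\le\operatorname{opt}_P+8/m$. All failure events together have probability at most $4/m$. With $\lambda=(\log m)/m$, we obtain
$$\mathcal E(P)=O\big(\sqrt{rd\lambda}+d\lambda\big).$$

The two terms in (2) are $\sqrt{d\lambda}$ and $dk^{1/4}\lambda^{3/4}$. If $d\lambda>1$, both exceed $1$, and there is nothing to prove. Otherwise $\eta=O(\sqrt{k\lambda})$, so
$$\sqrt{rd\lambda}=O\big(\min\{\sqrt{d\lambda},\ dk^{1/4}\lambda^{3/4}\}\big).$$
In this case $d\lambda$ is also at most each of the two terms. This proves (2). ∎

### A.5 Corollaries 7 and 8

*Proof of Corollary 7.* Consider part 1. A target with $m<d$ can be given $d$ samples and ignore the surplus. By Corollary 4, its worst-case excess error is then at least $1/100>\alpha$. For $m\ge d$, Corollary 4 requires $(d/m)^{3/4}\le100\alpha$, which is the lower bound.

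For the upper bound, Theorem 6 with $K=1$ gives excess error $O(d^{5/4}(\log m/m)^{3/4})$. This is at most $\alpha$ for the stated $m$.

Part 2 follows by comparing Theorems 3 and 6 with $k$ fixed. ∎

*Proof of Corollary 8.* Composition with increasing affine maps of the features is a bijection of each family $\mathcal H_{j,\sigma}$. Hence $s_{\bar P}(z)=s_P(z)$ for all $z$. Also $\Delta(\bar P,P')\le1/m$. By (6) and (8), with probability at least $1-2/m$, the published message satisfies $s_{P'}(z)\le6/m<8/m$ for all such $P'$ at once. Steps 3 and 4 of the proof of Theorem 6 then apply with $P'$ in place of $P$. ∎
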